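# The Computational Price of Instance-Optimal Inference in Quantile Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the sample size of finite-sample confidence intervals for the quantile Bellman fixed point can be reduced, with and without a limit on computation. Cheng and Zhang (2026a) obtain anytime-valid intervals by inverting Bellman-score tests, and show that their length has the optimal order in time. We compare the number of rounds needed to reach a given length with the least number $N$ that any valid interval needs on the same model. The following statements hold up to logarithms and factors polynomial in the dimension. A single procedure attains $N$ on all models, and a polynomial-time point estimator is accurate after $N$ rounds. For nonnegative contrasts, including value-at-risk and conditional value-at-risk, Bellman-score inversion needs at most $N^2$ rounds, and a polynomial-time relaxation does equally well. With at least two quantiles per state, a ten-state example shows that it can need $N^2$. Our main result is that no valid polynomial-time interval improves the exponent $2$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For a difference of two quantiles no finite exponent is possible, and the Bellman-score interval cannot be efficiently approximated within any constant factor.

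## 1 Introduction

Distributional reinforcement learning describes a policy by the law of its return. Quantile methods (Dabney et al., 2018) represent this law by $m$ quantiles at each state, and their target is the fixed point of a projected Bellman operator. Linear contrasts of the fixed point express tail risks and comparisons between states, so confidence intervals for them are of direct interest.

Cheng and Zhang (2026a) give intervals with finite-sample coverage at all times. They test each coordinate of the Bellman equation and project the accepted parameters onto the contrast. On a fixed model the length is eventually $O(\sqrt{\log\log t/t})$, and they prove this order optimal.

Their analysis leaves two questions. First, the constant and the starting time of the bound depend on the model, and another valid interval might become short much sooner. Second, the projection is a nonconvex problem. Their implementation reports an outer approximation and certifies its error after the fact (their Appendix C.3), with no guarantee in advance.

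We show that the two questions are linked. Much faster valid intervals exist, but computing them requires refuting Boolean formulas.

### 1.1 Our Contributions

The best sample size on a given model is governed by a Hellinger modulus $N_{\rm H}$ (Theorem 3.1). For nonnegative contrasts, the sample size of Bellman-score inversion is governed on every model by the total variation modulus $N_{\rm TV}\le4N_{\rm H}^2$ (Theorem 3.2). Theorems 3.3 and 3.4 bound all valid polynomial-time intervals from below.

Together these results identify the least exponent $p$ for which about $N_{\rm H}^p$ rounds always suffice. The last column assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

| Contrasts | Unlimited computation | Polynomial time |
|---|---|---|
| Nonnegative, $m=1$ | $1$ | $1$ |
| Nonnegative, $m\ge2$ | $1$ | $2$ |
| Arbitrary, $m\ge1$ | $1$ | $\infty$ |

The lower bounds hold for every fixed rational discount factor. They use models that satisfy all assumptions of Cheng and Zhang (2026a), with uniformly bounded and uniformly Lipschitz reward densities.

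### 1.2 Related Work

**Quantile Distributional Reinforcement Learning.** Rowland et al. (2024) analyze quantile dynamic programming and its fixed points. Cheng, Peng and Zhang (2026) prove asymptotic efficiency of the plug-in estimator, and Cheng and Zhang (2026b) find the local asymptotic minimax risk. These optimality results fix the model and let the sample size grow. Our comparison is uniform over models, including those for which the linear approximation is not yet accurate.

**Instance-Optimal Inference.** The Hellinger modulus is due to Donoho and Liu (1991), and Cai, Low and Xia (2013) use a local modulus as a benchmark for intervals. Our unrestricted rule is a neighborhood procedure in the sense of Donoho (1988). Khamaru et al. (2022) give instance-dependent confidence regions for expected returns. Under local privacy, total variation is known to replace Hellinger distance (Rohde and Steinberger, 2020; Duchi and Ruan, 2024). Here a similar quadratic loss is caused by computation.

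**Computational Lower Bounds.** Hardness is known for non-rectangular robust MDPs (Wiesemann et al., 2013), for instance-dependent regret bounds (Boone and Maillard, 2025), and for exact quantiles of the unprojected return (Alipour-Vaezi et al., 2026). In our problem the target is easy to compute and the model class has no constraints across states. Diakonikolas et al. (2026) prove statistical-query lower bounds for adaptive robust confidence sets. Ours apply to all polynomial-time algorithms.

As in Kane et al. (2022), our reduction runs the learner on a simulable neighbor of the hard model. We also use dual-rail logic (Goldschlager, 1977) and the classical reduction from satisfiability to comparing monotone formulas (see Bloniarz et al., 1984).

Section 2 fixes notation and Section 3 states the results. Section 4 deduces them from lemmas, which are proved in the appendices. Section 5 concludes.

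## 2 Preliminaries

### 2.1 Problem Setup

Fix $m\ge1$, a rational $\gamma\in(0,1)$, and $\alpha\in(0,1/10]$. For a finite state space $\mathcal S$, put $d=m|\mathcal S|$, $V=(1-\gamma)^{-1}$ and $\tau_i=(2i-1)/(2m)$. Let $\Theta_m$ consist of the $\theta\in[0,V]^{\mathcal S\times[m]}$ that are nondecreasing in the second index. Vector inequalities are coordinatewise.

We work with the Markov reward process induced by the policy, so actions are not recorded. A *model* $Q=(Q_s)$ gives, for each state, a law with a density for the reward and successor $(R,S')\in[0,1]\times\mathcal S$. It is a *product model* if $R$ and $S'$ are independent under every $Q_s$. Each round supplies one independent draw from every $Q_s$, and $\widehat Q_t$ is the empirical law after $t$ rounds.

For $\theta\in\mathbb R^d$, let $X_s=R+\gamma\theta(S',J)$, where $(R,S')\sim Q_s$ and $J$ is independent and uniform on $[m]$. Let $(\mathcal T_Q\theta)(s,i)$ be the left $\tau_i$-quantile of $X_s$. The map $\mathcal T_Q$ is monotone and is a $\gamma$-contraction in the supremum norm. Its fixed point is $\theta(Q)\in\Theta_m$, and the target is $\psi(Q)=c^\top\theta(Q)$.

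The Bellman score is
$$g_{s,i}(\theta;r,v)=\frac1m\sum_{j=1}^m\mathbb 1\{r<\theta(s,i)-\gamma\theta(v,j)\}-\tau_i .$$
We call the numbers $\theta(s,i)-\gamma\theta(v,j)$ *thresholds*. Write $h^Q(\theta)$ and $\widehat h_t(\theta)$ for the mean scores under $Q$ and $\widehat Q_t$.

A model is *regular* if its transition matrix $P$ is irreducible and aperiodic and, whenever $P(v\mid s)>0$:

- the density of $R$ given $S'=v$ under $Q_s$ is Lipschitz on $[0,1]$ and positive on $(0,1)$;
- no threshold of $\theta(Q)$ for the pair $(s,v)$ equals $0$ or $1$.

These are Assumptions 1–3 of Cheng and Zhang (2026a), in the joint-law form of their Remark 2.1.

### 2.2 Interval Rules and Local Moduli

An interval rule $I$ maps $\mathcal S$, $c$ and $t$ rounds of data to a closed interval $I_t$, possibly at random. It is *valid* if $\mathbb P_Q(\psi(Q)\in I_t)\ge1-\alpha$ for every $t$ and every regular $Q$. It is *anytime-valid* if the coverage is simultaneous in $t$.

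A rule is *efficient* if it runs in time polynomial in $t$, $|\mathcal S|$ and the bit length of the rational vector $c$, given access to the binary digits of the rewards. Its sample size for length $\varepsilon$ is
$$N(I;\varepsilon)=\min\{t\ge1:\mathbb P_Q(\operatorname{length}(I_t)\le\varepsilon)\ge1/2\}.$$

Let $d_{\rm TV}(Q,Q')=\max_s\mathrm{TV}(Q_s,Q'_s)$ and $d_{\rm H}(Q,Q')^2=\max_s\int(\sqrt{dQ_s}-\sqrt{dQ'_s})^2$. For $\bullet\in\{\mathrm H,\mathrm{TV}\}$, define
$$\Delta_\bullet(\varepsilon)=1\wedge\inf\{d_\bullet(Q,Q'):Q'\text{ regular},\ |\psi(Q')-\psi(Q)|>\varepsilon\},\qquad N_\bullet(\varepsilon)=\Delta_\bullet(\varepsilon)^{-2}.$$
We suppress $Q$ and $c$, and also $\varepsilon$ when it is clear. Since $d_{\rm H}^2/2\le d_{\rm TV}\le d_{\rm H}$,
$$N_{\rm H}\le N_{\rm TV}\le4N_{\rm H}^2.\tag{1}$$

### 2.3 The Bellman-Score Intervals

Cheng and Zhang (2026a) take $w_k=6/(\pi^2(k+1)^2)$ and deterministic bets $\lambda_k\in(0,1/2]$, specified in their Section 3.3, and set
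$$E_t(\theta)=\frac1{2d}\sum_{s,i}\sum_{k=0}^{\lfloor\log_2t\rfloor}w_k\sum_{\pm}\prod_{u\le t}\bigl(1\pm\lambda_kg_{s,i}(\theta;R_{u,s},S'_{u,s})\bigr).$$
Their region is $C_t=\{\theta\in\Theta_m:E_t(\theta)<2/\alpha\}$. Their Algorithm 1 uses a larger region $\widetilde C_t\supseteq C_t$, obtained by storing the reward of round $u$ in a bin of width at most $\sqrt{2/u}$. The intervals $I^c_t\subseteq\widetilde I^c_t$ are the closed convex hulls of $c^\top C_t$ and $c^\top\widetilde C_t$.

We use three facts from their Sections 4.4 and 4.5.

- **(F1)** With probability at least $1-\alpha/2$, $\theta(Q)\in C_t$ for all $t$.
- **(F2)** If $\theta\in C_t$, then $\|\widehat h_t(\theta)\|_\infty\le b(t):=2\sqrt{2^{-k}\log(4d/(\alpha w_k))}$, where $k=\lfloor\log_2t\rfloor$.
- **(F3)** If $\theta\in\widetilde C_t$, then $\|\widehat h_t(\theta)\|_\infty\le b(t)+A_t/t$. To define $A_t$, count the rounds $u\le t$ in which the closed bin of $R_{u,s}$ contains $\theta(s,i)-\gamma\theta(S'_{u,s},j)$, average over $j$, and maximize over $\theta,s,i$.

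## 3 Main Results

In Sections 3.1 and 3.2, $Q$ is regular, $\varepsilon>0$, and $C$ is a universal constant.

### 3.1 The Instance-Optimal Sample Size

Let $\widehat\theta_t$ be the fixed point of $\mathcal T_{\widehat Q_t}$. Value iteration computes it to any inverse-polynomial accuracy in polynomial time.

**Theorem 3.1.** *For every contrast $c$:*

*(a) Every valid rule satisfies $N(I;\varepsilon)\ge N_{\rm H}/(12|\mathcal S|)$.*

*(b) There is an anytime-valid rule $I^\star$, not depending on $Q$ or $\varepsilon$, such that with probability at least $1-\alpha$,*
$$\operatorname{length}(I^\star_t)\le2\varepsilon\quad\text{and}\quad|c^\top\widehat\theta_t-\psi(Q)|\le\varepsilon\qquad\text{for all }t\ge Cm^2|\mathcal S|N_{\rm H}\log(dN_{\rm H}/\alpha).$$

Thus $N_{\rm H}$ is the right benchmark, and an efficient estimator is already accurate at that sample size. The difficulty lies in certifying its accuracy.

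### 3.2 The Sample Size of Bellman-Score Inversion

**Theorem 3.2.** *Put $t_1=Cm^2|\mathcal S|N_{\rm TV}\log(dN_{\rm TV}/\alpha)$.*

*(a) For every $c$, we have $N(\widetilde I^c;\varepsilon)\ge N(I^c;\varepsilon)\ge N_{\rm TV}/(16dm)^2$.*

*(b) If $c\ge0$ or $m=1$, then with probability at least $1-\alpha$, $\operatorname{length}(I^c_t)\le2\varepsilon$ for all $t\ge t_1$.*

*(c) For $c\ge0$, an efficient anytime-valid rule containing $I^c_t$ satisfies (b) with $2\varepsilon+\|c\|_1/t$ in place of $2\varepsilon$.*

*(d) If $m=1$, then $N_{\rm TV}\le4N_{\rm H}$.*

By (1), the loss for nonnegative contrasts is at most quadratic, however ill-conditioned the model is. With part (a), the next result shows unconditionally that this loss occurs.

**Proposition 3.1.** *Let $m\ge2$ and $\varepsilon>0$. For every sufficiently small $\delta>0$, there are a regular product model on ten states and a coordinate vector $c$ with*
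$$N_{\rm H}(\varepsilon)\le4/\delta,\qquad N_{\rm TV}(\gamma^4/8)\ge1/(4\delta^2).$$

### 3.3 A Quadratic Lower Bound for a Single Quantile

**Theorem 3.3.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $m\ge2$, $\varepsilon>0$, and let $k\ge3$ be an integer. For every efficient valid rule $I$, there are regular product models with arbitrarily many states, and coordinate vectors $c$, such that*
$$N_{\rm H}(\varepsilon)\le4|\mathcal S|^k\qquad\text{and}\qquad N(I;\gamma^4/8)>\frac{|\mathcal S|^{2k-1}}{800m^2}.$$

The benchmark length $\varepsilon$ is arbitrarily small, while the efficient rule fails even at the fixed length $\gamma^4/8$.

The proof stores a Boolean variable in the two lowest quantiles of one state. Moving mass of order $\delta$ between two likely successors raises either quantile, and detecting this takes about $\delta^{-2}$ rounds. Any change that raises both can be detected in about $\delta^{-1}$ rounds. Between these sample sizes, the data exclude inconsistent truth assignments but no consistent one. A short interval then certifies that no assignment satisfies a given formula.

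### 3.4 Differences of Quantiles

**Theorem 3.4.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $m\ge1$, $\varepsilon>0$, and let $k\ge1$ be an integer. For every efficient valid rule $I$, there are regular product models with arbitrarily many states, and differences $c$ of two coordinate vectors, such that*
$$N_{\rm H}(\varepsilon)\le N_{\rm TV}(\varepsilon)\le(16m|\mathcal S|)^2\qquad\text{and}\qquad N(I;\gamma^4/8)>|\mathcal S|^k.$$
*On these models, with probability at least $1-\alpha$, $\operatorname{length}(\widetilde I^c_t)\le\varepsilon$ for all $t\ge C'|\mathcal S|^4$, where $C'$ depends only on $m,\gamma,\alpha,\varepsilon$.*

In Theorems 3.3 and 3.4, validity is used only on regular product models whose reward densities have bounds and Lipschitz constants depending only on $\gamma$ and $\varepsilon$.

**Corollary 3.1.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for no constant $K\ge1$ does an efficient algorithm always return an interval that contains $I^c_t$ and has length at most $K\operatorname{length}(\widetilde I^c_t)+1/t$.*

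Indeed, such an algorithm is valid by (F1), and it contradicts Theorem 3.4 with $\varepsilon=\gamma^4/(16K)$ and $k=5$.

### 3.5 Optimal Exponents

Consider a class of rational contrasts with $\|c\|_1\le2$. A valid rule *has exponent* $p\ge1$ on the class if, for some constant $K\ge1$,
$$N(I;K\varepsilon)\le K(|\mathcal S|/\varepsilon)^K\,N_{\rm H}(\varepsilon)^p$$
for all regular models, all contrasts in the class and all $\varepsilon\in(0,1)$.

**Corollary 3.2.** *The infimum of the exponents of valid rules is $1$. If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the infimum over efficient valid rules is $1$ for nonnegative contrasts with $m=1$, is $2$ for nonnegative contrasts with $m\ge2$, and is infinite for arbitrary contrasts.*

The upper bounds follow from Theorem 3.1(b), Theorem 3.2(c,d) and (1). For the lower bounds take $\varepsilon=\gamma^4/(8K)$. If $p<2$, apply Theorem 3.3 with $2k-1>K+kp$. For arbitrary contrasts, apply Theorem 3.4 with $k>K+2p$.

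**Remark 3.1.** Any $t$ synchronous rounds can simulate $t$ steps of uniform asynchronous sampling, or of one trajectory from a fixed state. The lower bounds on $N(I;\gamma^4/8)$ therefore hold under those schemes too. Conversely, the first $t$ transitions out of each state form $t$ synchronous rounds. In our hard models all expected hitting times are $O(m|\mathcal S|)$, so the benchmark grows only by a factor polynomial in $|\mathcal S|$.

## 4 Proof Outlines

### 4.1 Comparison and Concentration

Lemmas 4.1–4.7 are proved in Appendix A. We write $\mathbf 1$ for the all-ones vector.

**Lemma 4.1.** *For all models $Q,Q'$ and all $\theta\in\mathbb R^d$:*

1. *$\|h^Q(\theta)-h^{Q'}(\theta)\|_\infty\le d_{\rm TV}(Q,Q')$, and $h^Q(\theta+\rho\mathbf 1)$ is nondecreasing in $\rho$.*
2. *If $h^Q(\theta)<0$, then $\theta\le\theta(Q)$. If $h^Q(\theta)\ge0$, then $\theta\ge\theta(Q)$.*
3. *$\theta=\theta(Q)$ if and only if $h^Q(\theta)=0$ and $h^Q(\theta-\rho\mathbf 1)<0$ for all $\rho>0$.*
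4. *If $\theta\in\Theta_m$ and $\rho\in(0,1)$, there are models $L^\uparrow,L^\downarrow$ with $h^{L^\uparrow}(\theta-\rho\mathbf 1)\le-\frac1{2m}$ and $h^{L^\downarrow}(\theta+\rho\mathbf 1)\ge\frac1{2m}$.*

**Lemma 4.2.** *(a) Every model $Q$ is a total variation limit of regular models whose fixed points converge to $\theta(Q)$. (b) Every product model with Lipschitz reward densities is a total variation limit of regular product models, with density bounds and Lipschitz constants increased by at most $1$.*

By part (a), for any model $Q'$, regular or not,
$$d_\bullet(Q,Q')<\Delta_\bullet\quad\Longrightarrow\quad|\psi(Q')-\psi(Q)|\le\varepsilon.\tag{2}$$

With $B$ ranging over intervals, define
$$D(Q,Q')=\max_{s,v}\sup_B\Bigl|\sqrt{Q_s(B\times\{v\})}-\sqrt{Q'_s(B\times\{v\})}\Bigr|,\qquad\beta_t=2\sqrt{\frac{\log(4|\mathcal S|^2t^4/\alpha)}t}.$$

**Lemma 4.3.** *The event $\mathcal E=\{D(Q,\widehat Q_t)<\beta_t\text{ for all }t\}$ has probability at least $1-\alpha$. On $\mathcal E$, $\|\widehat h_t(\theta)-h^Q(\theta)\|_\infty\le2\sqrt{|\mathcal S|}\beta_t$ for all $t$ and $\theta$. The same holds if the empirical score uses $\le$ in place of $<$.*

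**Lemma 4.4.** *If $Q'$ is a model and $m\sqrt{2|\mathcal S|}\,D(Q,Q')<\Delta_{\rm H}$, then $|\psi(Q')-\psi(Q)|\le\varepsilon$.*

The next lemma controls approximate solutions of the Bellman equation without any density lower bound.

**Lemma 4.5.** *Let $\theta\in\Theta_m$.*

*(a) Suppose $c\ge0$ and $0<3m\kappa<\Delta_{\rm TV}$. If $h^Q(\theta)\le\kappa$, then $c^\top\theta\le\psi(Q)+\varepsilon$. If $h^Q(\theta)\ge-\kappa$, then $c^\top\theta\ge\psi(Q)-\varepsilon$.*

*(b) If $m=1$ and $\|h^Q(\theta)\|_\infty<\Delta_{\rm H}/2$, then $|c^\top\theta-\psi(Q)|\le\varepsilon$, whatever the signs of $c$.*

### 4.2 Proof of Theorem 3.1

Let $Q,Q'$ be regular with $|\psi(Q)-\psi(Q')|>\varepsilon$. An interval of length at most $\varepsilon$ misses one of the two targets. Squared Hellinger distance is subadditive over products, so for every model $Q^0$ and every valid rule,
$$\mathbb P_{Q^0}(\operatorname{length}(I_t)\le\varepsilon)\le2\alpha+\sqrt{t|\mathcal S|}\,\bigl(d_{\rm H}(Q^0,Q)+d_{\rm H}(Q^0,Q')\bigr).\tag{3}$$
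If $1\le t<N_{\rm H}/(12|\mathcal S|)$, choose such a $Q'$ with $t|\mathcal S|d_{\rm H}(Q,Q')^2<1/12$. For $Q^0=Q$, the right side is below $1/2$. This proves (a).

Let $I^\star_t$ be the closed convex hull of $\{\psi(Q'):Q'\text{ regular},\ D(Q',\widehat Q_t)<\beta_t\}$. The constraint is open in total variation and the set of pairs $(Q',\theta(Q'))$ is separable, so the endpoints are measurable. On $\mathcal E$, the model $Q$ always satisfies the constraint, and every $Q'$ that satisfies it has $D(Q,Q')<2\beta_t$. In the stated range of $t$ we have $2m\sqrt{2|\mathcal S|}\beta_t<\Delta_{\rm H}$. Lemma 4.4 gives the length bound.

For the estimator, replace each observed reward $r$ by the uniform law on $[(1-\rho)r,(1-\rho)r+\rho]$. Rewards move by at most $\rho$, so the resulting model $Q'$ has $\|\theta(Q')-\widehat\theta_t\|_\infty\le\rho V$. Shrinking and enlarging intervals by $\rho$ gives $D(Q,Q')\le D(Q,\widehat Q_t)+\sqrt{2C_0\rho}$, where $C_0$ bounds the densities of $Q$. Apply Lemma 4.4 and let $\rho\downarrow0$. ∎

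### 4.3 Proof of Theorem 3.2

*Part (a).* Let $1\le t<N_{\rm TV}/(16dm)^2$. Choose a regular $Q'$ with $|\psi(Q')-\psi(Q)|>\varepsilon$ and $\delta:=d_{\rm TV}(Q,Q')<1/(16dm\sqrt t)$. Put $\theta'=\theta(Q')$.

Under $Q$, the score $g=g_{s,i}(\theta')$ has a mean $\mu$ with $|\mu|\le\delta<1/(16m^2)$. It is always an odd multiple of $1/(2m)$, so its variance satisfies $\sigma^2\ge1/(8m^2)$. Reweight its law by $1-\mu(g-\mu)/\sigma^2$, which is at least $1/2$. The new law has mean zero, and its $\chi^2$-divergence from the old one is $\mu^2/\sigma^2\le8m^2\delta^2$. The two $t$-fold product laws are therefore within $\sqrt{8t}\,m\delta$ in total variation.

Write $E_t(\theta')=\sum_{s,i}E^{s,i}$, where $E^{s,i}\ge0$ depends only on the scores of coordinate $(s,i)$. Under the reweighted law it has mean at most $1/d$. Hence
$$\mathbb P_Q(\theta'\notin C_t)\le\sum_{s,i}\mathbb E_Q\min\{\alpha E^{s,i}/2,1\}\le\alpha/2+d\sqrt{8t}\,m\delta<\alpha/2+0.18.$$
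By (F1), both $\theta(Q)$ and $\theta'$ lie in $C_t$ with probability greater than $1/2$. This proves (a).

*Part (b).* Put $\kappa_t=2b(t)+2\sqrt{|\mathcal S|}\beta_t$. For $t\ge t_1$ we have $3m\kappa_t<\Delta_{\rm TV}\le\Delta_{\rm H}$. On $\mathcal E$, (F2) gives $\|h^Q(\theta)\|_\infty\le\kappa_t$ throughout $C_t$. Apply Lemma 4.5.

*Part (c).* Choose a rational $b\in[b(t),2b(t)]$. For $\theta\in\Theta_m$ and a state $s$, consider the $tm$ numbers $R_{u,s}+\gamma\theta(S'_{u,s},j)$. Define two maps.

- $(\mathcal T^+\theta)(s,i)$ is the largest $x\in[0,V]$ such that at most a fraction $\tau_i+b$ of these numbers are less than $x$.
- $(\mathcal T^-\theta)(s,i)$ is the smallest $x\in[0,V]$ such that at least a fraction $\tau_i-b$ of them are at most $x$.

Each coordinate is a constant or an order statistic of fixed rank. So $\mathcal T^\pm$ are monotone $\gamma$-contractions of $\Theta_m$, with fixed points $\theta^\pm$.

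By (F2), every $\theta\in C_t$ satisfies $\mathcal T^-\theta\le\theta\le\mathcal T^+\theta$. Iteration gives $\theta^-\le\theta\le\theta^+$. Thus $[c^\top\theta^-,c^\top\theta^+]$ contains $I^c_t$ and is anytime-valid.

On $\mathcal E$, the definitions give $h^Q(\theta^+)\le\kappa_t$ and $h^Q(\theta^-)\ge-\kappa_t$. By Lemma 4.5(a), the length is at most $2\varepsilon$ for $t\ge t_1$. Finally, $O(\log t)$ iterations on rewards rounded to $O(\log t)$ digits compute $\theta^\pm$ within $1/(4t)$. Enlarge the computed interval by $\|c\|_1/(4t)$ on each side.

*Part (d).* If $d_{\rm TV}(Q,Q')<\Delta_{\rm H}/2$, Lemma 4.5(b) applies to $\theta(Q')$. Hence $\Delta_{\rm TV}\ge\Delta_{\rm H}/2$. ∎

### 4.4 Encoding a Formula

Fix a rational $W$ with $0<W\le\min\{\varepsilon/2,\gamma^4/100\}$. Below, "reward $r$" means $r+(1-\gamma)W\xi$, where $\xi$ has the symmetric triangular density on $[0,1]$. Rewards are independent of successors.

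**Anchor states.** The state $o$ has reward $0$. It stays in place with probability $1-1/(4m)$ and otherwise moves to a uniformly chosen state. The following states move to $o$:

- $e_0$ has reward $1/2$;
- $e_1$ has reward $0$ with probability $1/m$, and reward $1/2$ otherwise;
- $e_2$, present when $m\ge2$, has reward $1/4$ with probability $2/m$, and reward $1/2$ otherwise.

**Gates.** A gate with $q$ input states has reward $0$ and moves to a uniform entry of a list of length $2q-1$. For a *max gate*, the list consists of the inputs and $q-1$ copies of $e_0$. For a *min gate*, it consists of the inputs and $q-1$ copies of $e_1$.

Let $\varphi$ be a CNF formula in $n$ variables, with one to three literals per clause. Create a state for each of the $2n$ literals, a max gate over the literals of each clause, and a min gate $f$ over the clause gates. We complete this to a product model $Q^0$ in two ways. In both, $\eta=1/(8m|\mathcal S|)$.

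**Construction I** ($m\ge2$ and $0<\delta\le\eta^2$). For each variable add a state $x$ with reward $0$. It moves to $e_1$ and to $e_2$ with probability $(1-\delta)/2$ each, and to $o$ with probability $\delta$. The positive literal has reward $\gamma^2/4$ and moves to $x$. The negative literal has reward $0$, and moves to $x$ with probability $1/3$ and to $e_0$ otherwise. The contrast is $c^\top\theta=\theta(f,1)$.

Call a product model with the same reward laws as $Q^0$ *high* if $\psi\ge\gamma^4/2-W$ on some neighborhood of it.

**Lemma 4.6.** *In Construction I:*

1. *$\psi\le\gamma^4/4+W$ on some neighborhood of $Q^0$.*
2. *If $\varphi$ is unsatisfiable, then $\psi(Q')\in[\gamma^4/4,\gamma^4/4+W]$ whenever $d_{\rm H}(Q^0,Q')^2<\delta/2$.*
3. *If $\varphi$ is satisfiable, some high model $Q^1$ has $d_{\rm H}(Q^0,Q^1)^2\le8m^2\delta^2$.*
4. *For every $\varphi$, some high model $Q^1$ has $d_{\rm TV}(Q^0,Q^1)\le\delta$.*

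**Construction II** ($m\ge1$). Each literal moves to $o$. It has reward $0$ with probability $\tau_1$ and reward $1/2$ otherwise. Add a min gate over each pair of complementary literals, and a max gate $f'$ over these $n$ gates. Add a gate $s_1$ with the single input $f$, and a min gate $s_2$ over $f$ and $f'$. The contrast is $c^\top\theta=\theta(s_1,1)-\theta(s_2,1)$.

**Lemma 4.7.** *In Construction II:*

1. *If $\varphi$ is unsatisfiable, then $|c^\top\theta|\le W$ for every $\theta\in\Theta_m$ with $\|h^{Q^0}(\theta)\|_\infty\le\eta$.*
2. *If $\varphi$ is satisfiable, every neighborhood of $Q^0$ contains two regular product models whose targets differ by more than $\gamma^4/8$.*

### 4.5 Proofs of Theorems 3.3 and 3.4 and Proposition 3.1

For Theorem 3.3 use Construction I with
$$\delta=|\mathcal S|^{-k},\qquad T=\lfloor|\mathcal S|^{2k-1}/(800m^2)\rfloor.$$
The condition $\delta\le\eta^2$ holds once $|\mathcal S|\ge64m^2$. For Theorem 3.4 use Construction II with $T=|\mathcal S|^k$. In both cases put
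$$p(\varphi)=\max_{t\le T}\mathbb P_{Q^0}\bigl(\operatorname{length}(I_t)\le\gamma^4/8\bigr).$$

**Satisfiable formulas have $p(\varphi)\le0.3$.** In Construction I, use Lemma 4.2(b) to take regular product models $Q\to Q^0$ and $Q'\to Q^1$, with $Q^1$ from Lemma 4.6(3). Their targets eventually differ by at least $\gamma^4/4-2W>\gamma^4/8$. By (3),
$$p(\varphi)\le2\alpha+\sqrt{8T|\mathcal S|m^2\delta^2}\le0.3.$$
In Construction II, Lemma 4.7(2) and (3) give $p(\varphi)\le2\alpha$.

**Arbitrarily large unsatisfiable formulas have $p(\varphi)\le0.4$.** The model $Q^0$ is built from $\varphi$ in polynomial time. Its transition probabilities are rational, and its reward densities are piecewise linear with rational coefficients. The polynomially many digits that the rule reads can therefore be sampled in polynomial time with negligible error.

Since $T$ is polynomial in $|\mathcal S|$, repeated simulation estimates $p(\varphi)$ within $0.04$, with probability at least $2/3$, in polynomial time. If the claim failed, comparing the estimate with $0.35$ would decide 3-SAT on all sufficiently large formulas. This would give $\mathsf{NP}\subseteq\mathsf{BPP}$.

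**The hard models.** Fix such an unsatisfiable $\varphi$, and take a regular product model $Q$ sufficiently close to $Q^0$. Then $\mathbb P_Q(\operatorname{length}(I_t)\le\gamma^4/8)<1/2$ for all $t\le T$, so $N(I;\gamma^4/8)>T$.

In Construction I, also require $d_{\rm H}(Q,Q^0)<\sqrt\delta/5$. Lemma 4.6(2) then covers every model within Hellinger distance $\sqrt\delta/2$ of $Q$. Hence $N_{\rm H}(\varepsilon)\le4/\delta$, which proves Theorem 3.3.

For Proposition 3.1, let $\varphi$ be the conjunction of one variable and its negation. Construction I then has ten states. The preceding paragraph gives $N_{\rm H}(\varepsilon)\le4/\delta$ for any $\delta\le\eta^2$. If $Q$ is close enough to $Q^0$, parts 1 and 4 of Lemma 4.6 give $\Delta_{\rm TV}(\gamma^4/8)\le2\delta$.

In Construction II, require $d_{\rm TV}(Q,Q^0)\le\eta/2$. Lemmas 4.1(1) and 4.7(1) give $\Delta_{\rm TV}(\varepsilon)\ge\eta/2$, which is the stated bound on $N_{\rm TV}$.

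It remains to bound the length of $\widetilde I^c_t$. After round $\sqrt t$ the bins have width at most $2t^{-1/4}$. Such a round contributes to $A_t$ only if its reward is within $2t^{-1/4}$ of the threshold for its successor. On $\mathcal E$, each set $B\times\{v\}$ has empirical mass at most twice its true mass plus $2\beta_t^2$. Summing over $v$ gives
$$A_t/t\le t^{-1/2}+8C_0t^{-1/4}+2|\mathcal S|\beta_t^2,$$
where $C_0=C_0(\gamma,\varepsilon)$ bounds the reward densities.

For $t\ge C'|\mathcal S|^4$ we thus have $\kappa_t+A_t/t\le\eta/2$. By (F3), every $\theta\in\widetilde C_t$ has $\|h^{Q^0}(\theta)\|_\infty\le\eta$. Lemma 4.7(1) bounds the length by $2W\le\varepsilon$. ∎

## 5 Conclusions

For nonnegative contrasts, the intervals of Cheng and Zhang (2026a) are within a square of the best sample size on every model. The square can be removed statistically. For $m\ge2$ it cannot be removed in polynomial time, and for signed contrasts even approximating the intervals is intractable, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

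These conclusions concern finite-sample coverage and nearly degenerate models, so they are compatible with asymptotic efficiency at a fixed model. We have not optimized the polynomial factors in $|\mathcal S|$ and $m$. Our benchmark also ranges over joint reward–successor laws. If independence of reward and successor is known in advance, the benchmark may be smaller. The hardness results still hold in that class, but we do not know whether the exponent $2$ remains attainable there.

## A Proofs of Supporting Results in Section 4

### A.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Each score has range of length at most one, the law of $X_s$ is continuous, and
$$h^Q_{s,i}(\theta+\rho\mathbf 1)=\mathbb P\bigl(X_s<\theta(s,i)+(1-\gamma)\rho\bigr)-\tau_i.$$
This gives part 1. It also gives part 3, by the definition of the left quantile. The two hypotheses of part 2 imply $\mathcal T_Q\theta\ge\theta$ and $\mathcal T_Q\theta\le\theta$ respectively, and iterating $\mathcal T_Q$ gives the conclusions.

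For part 4, let both models stay at the current state. Under $L^\uparrow$ the reward is uniform on $[1-(1-\gamma)\rho,1]$. The thresholds of $\theta-\rho\mathbf 1$ with $v=s$ and $j\ge i$ are at most $1-(1-\gamma)\rho$. So the mean score is at most $(i-1)/m-\tau_i=-1/(2m)$.

Under $L^\downarrow$ the reward is uniform on $[0,(1-\gamma)\rho]$. The thresholds of $\theta+\rho\mathbf 1$ with $v=s$ and $j\le i$ are at least $(1-\gamma)\rho$. So the mean score is at least $i/m-\tau_i=1/(2m)$. ∎

*Proof of Lemma 4.2.* First approximate the model by one whose joint densities are positive and Lipschitz on $[0,1]$ for every pair $(s,v)$. In case (b), do this by mixing the reward law and the transition law separately with uniform laws. Only the threshold condition can now fail.

Let $\theta$ be the fixed point of the new model. Its coordinates lie in $(0,V)$, since the mean score would be $-\tau_i$ at $0$ and $1-\tau_i$ at $V$. Choose a smooth function $\chi$ with compact support in $(0,1)$ such that $\chi(z)=z-1/2$ at every threshold $z\in(0,1)$. For small $\lambda>0$, transform all rewards by the diffeomorphism $r\mapsto r+\lambda\chi(r)$, and put
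$$\theta^\lambda=\theta+\lambda\bigl(\theta-\tfrac V2\mathbf 1\bigr).$$

Each threshold $z$ becomes $z+\lambda(z-1/2)$. Interior thresholds move with the rewards, and all others end up strictly outside $[0,1]$. So the mean score of $\theta^\lambda$ is zero in the transformed model, and no threshold equals $0$ or $1$.

The threshold $(1-\gamma)\theta^\lambda(s,i)$, which belongs to $(v,j)=(s,i)$, lies in $(0,1)$, where the density is positive. By Lemma 4.1(3), $\theta^\lambda$ is the fixed point, and the transformed model is regular. The transformation preserves independence and tends to the identity in $C^2$. This proves (b) and shows that regular models are dense.

For (a), let $\theta=\theta(Q)$ and $\rho\in(0,1)$. For small $\lambda>0$, the model $(1-\lambda)Q+\lambda L^\downarrow$ has strictly negative mean score at $\theta-\rho\mathbf 1$ and strictly positive mean score at $\theta+\rho\mathbf 1$. The same holds for all regular models close enough to it. By Lemma 4.1(2), their fixed points are within $\rho$ of $\theta$. ∎

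### A.2 Proofs of Lemmas 4.3–4.5

*Proof of Lemma 4.3.* Let a fixed set have probability $p$ and empirical frequency $\widehat p$. Relative entropy dominates squared Hellinger distance, so Chernoff's bound gives
$$\mathbb P\bigl(|\sqrt{\widehat p}-\sqrt p|\ge\beta_t/2\bigr)\le2e^{-t\beta_t^2/4}.$$
For each $(s,v)$, cut $[0,1]\times\{v\}$ into $t$ intervals of $Q_s$-mass at most $1/t$. Apply the bound to all unions of consecutive pieces. The total failure probability at time $t$ is at most $2|\mathcal S|^2t^2e^{-t\beta_t^2/4}=\alpha/(2t^2)$, and these numbers sum to less than $\alpha$.

Every interval lies between two such unions, the inner one possibly empty, whose masses differ by at most $2/t$. Outside the failure events, $D(Q,\widehat Q_t)\le\beta_t/2+\sqrt{2/t}<\beta_t$.

On $\mathcal E$, each set $B\times\{v\}$ satisfies $|\widehat p-p|\le\beta_t(\sqrt{\widehat p}+\sqrt p)$. Sum over $v$ by the Cauchy–Schwarz inequality and average over $j$. This applies equally to open and closed intervals. ∎

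*Proof of Lemma 4.4.* Put $\theta'=\theta(Q')$. For each $s$, its thresholds cut $[0,1]\times\mathcal S$ into at most $2m^2|\mathcal S|$ cells of the form $B\times\{v\}$. The scores at $s$ are constant on each cell. Define
$$Q''_s=\sum_{\text{cells }A}Q'_s(A)\,Q_s(\cdot\mid A),$$
using $Q'_s(\cdot\mid A)$ when $Q_s(A)=0$. Then $h^{Q''}(\theta')=0$, and
$$d_{\rm H}(Q,Q'')^2=\max_s\sum_A\bigl(\sqrt{Q_s(A)}-\sqrt{Q'_s(A)}\bigr)^2\le2m^2|\mathcal S|D(Q,Q')^2<\Delta_{\rm H}^2.$$
By parts 1 and 3 of Lemma 4.1, the model $(1-\lambda)Q''+\lambda Q'$ has fixed point $\theta'$ for every $\lambda\in(0,1)$. Apply (2) with $\lambda$ small. ∎

*Proof of Lemma 4.5.* (a) Suppose $h^Q(\theta)\le\kappa$. Put $\lambda=3m\kappa<1$ and $Q'=(1-\lambda)Q+\lambda L^\uparrow$. Then
$$h^{Q'}(\theta-\rho\mathbf 1)\le\kappa-\lambda/(2m)<0,$$
so $\theta-\rho\mathbf 1\le\theta(Q')$. Since $d_{\rm TV}(Q,Q')\le\lambda<\Delta_{\rm TV}$, (2) gives $c^\top(\theta-\rho\mathbf 1)\le\psi(Q)+\varepsilon$. Let $\rho\downarrow0$. The other inequality follows in the same way from $L^\downarrow$.

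(b) The event $\{R+\gamma\theta(S')<\theta(s)\}$ has $Q_s$-probability $1/2+h_s$, where $h_s=h^Q_s(\theta)$ and $|h_s|<1/2$. Rescale $Q_s$ on this event and on its complement so that each has mass $1/2$. The resulting model $Q''$ satisfies $h^{Q''}(\theta)=0$ and $d_{\rm H}(Q,Q'')\le2\max_s|h_s|<\Delta_{\rm H}$.

Also $0<\theta(s)<V$, because $|h_s|<1/2$. Let $L$ stay at $s$, with reward uniform on a small interval centered at $(1-\gamma)\theta(s)$. By Lemma 4.1(3), $(1-\lambda)Q''+\lambda L$ has fixed point $\theta$. Apply (2) with $\lambda$ small. ∎

### A.3 Proofs of Lemmas 4.6 and 4.7

We use the notation of Appendix B. For numbers $a=(a_\ell)$ indexed by literals, put
$$F(a)=\min_{\text{clauses}}\ \max_{\ell\text{ in the clause}}a_\ell,\qquad G(a)=\max_\ell\min\{a_\ell,a_{\neg\ell}\}.$$

*Proof of Lemma 4.6.* **Step 1: The literal values.** Let $\theta$ be an approximate solution and let $x$ be a variable state. Lemma B.1(a) gives
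$$\nu_x(\tfrac14)\le\frac{1-\delta}2+m\delta\le\bar\nu_x(0),\qquad\nu_x(\tfrac12)\le\frac{3(1-\delta)}2+m\delta\le\bar\nu_x(\tfrac14),\qquad\bar\nu_x(\tfrac12)=m.\tag{4}$$
By (7),
$$\theta(x,1)\le\gamma/4+W,\qquad\gamma/4\le\theta(x,2)\le\gamma/2+W,\qquad\theta(x,i)\ge\gamma/2\quad(i\ge3).$$
Put
$$u_1=\max\{0,\theta(x,1)-W\}\in[0,\gamma/4],\qquad u_2=\max\{\gamma/4,\theta(x,2)-W\}\in[\gamma/4,\gamma/2].$$
Then $u_i\le\theta(x,i)\le u_i+W$ for $i=1,2$.

At the positive literal, $\nu(u_1)=0$, $\bar\nu(u_1)\ge1$ and $\nu(\gamma/4)\le1$. At the negative literal, $\nu(u_2)\le1/3$, $\bar\nu(u_2)\ge2/3$ and $\nu(\gamma/2)\le2/3$. By (7), these states carry $\gamma^2/4+\gamma u_1$ and $\gamma u_2$ at height $\gamma^2/2$.

All literal values $a_\ell$ therefore lie in $[\gamma^2/4,\gamma^2/2]$, and Lemma B.1(b) gives
$$\gamma^2F(a)\le\theta(f,1)\le\gamma^2F(a)+W.\tag{5}$$
Call a literal *on* if $a_\ell>\gamma^2/4$. The positive literal is on exactly when $\theta(x,1)>W$. The negative literal is on exactly when $\theta(x,2)>\gamma/4+W$.

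**Step 2: Part 1.** Since $m\ge2$, (4) gives $\bar\nu_x(0)>1/2$ and $\bar\nu_x(1/4)>3/2$, each with margin at least $\delta/2$. Let $\theta=\theta(Q')$ with $Q'$ close enough to $Q^0$, and apply (7) with tolerance $d_{\rm TV}(Q^0,Q')$. No literal is on, and (5) proves part 1.

**Step 3: Part 2.** Suppose $d_{\rm H}(Q^0,Q')^2<\delta/2$. Then $d_{\rm TV}(Q^0,Q')<\eta$, so $\theta=\theta(Q')$ is an approximate solution. Assume both literals of some variable are on, and put
$$Y=m\bigl(g_{x,1}(\theta)+g_{x,2}(\theta)\bigr)=\#\{(i,j):i\le2,\ R+\gamma\theta(S',j)<\theta(x,i)\}-2.$$
Under $Q^0_x$ the reward is at most $(1-\gamma)W$, and there are three cases.

- If $S'=e_1$, the pairs $(1,1)$ and $(2,1)$ are counted, so $Y\ge0$.
- If $S'=e_2$, the pairs $(2,1)$ and $(2,2)$ are counted, so $Y\ge0$.
- If $S'=o$, all pairs are counted, so $Y=2m-2\ge2$.

Thus $Q^0_x(Y<0)=0$ and $\delta':=Q^0_x(Y\ge2)\ge\delta$.

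Under $Q'_x$, the variable $Y$ has mean zero and is at least $-2$. Hence $Q'_x(Y<0)\ge p:=Q'_x(Y\ge2)$. Hellinger distance does not increase under coarsening, so
$$d_{\rm H}(Q^0,Q')^2\ge p+(\sqrt{\delta'}-\sqrt p)^2\ge\delta/2,$$
a contradiction.

The literals that are on therefore extend to a truth assignment. Since $\varphi$ is unsatisfiable, some clause contains none of them. So $F(a)=\gamma^2/4$, and (5) proves part 2.

**Step 4: Parts 3 and 4.** Take a satisfying assignment. At each true variable move probability $m\delta$ from $e_1$ to $e_2$. At each false variable move it from $e_2$ to $e_1$. The resulting model $Q^1$ has $d_{\rm TV}(Q^0,Q^1)=m\delta<\eta$, and the $\chi^2$ bound gives
$$d_{\rm H}(Q^0,Q^1)^2\le4m^2\delta^2/(1-\delta)\le8m^2\delta^2.$$

The fixed point $\theta$ of any model close enough to $Q^1$ is an approximate solution. Computed under $Q^1$,
$$\nu_x(\tfrac14)\le\frac{1-\delta}2\ \text{ at true variables},\qquad\nu_x(\tfrac12)\le\frac{3(1-\delta)}2\ \text{ at false variables}.$$
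Apply (7) for $Q^1$ with a tolerance below $\delta/(2m)$. It gives $\theta(x,1)\ge\gamma/4$ at true variables and $\theta(x,2)\ge\gamma/2$ at false ones. Every true literal then has $a_\ell\ge\gamma^2/2-W$, so $Q^1$ is high by (5).

For part 4, instead redirect the mass $\delta$ from $o$ to $e_0$ at every variable state. Both displayed bounds on $\nu_x$ then hold at every variable. All literals have $a_\ell\ge\gamma^2/2-W$, so this model is high for every $\varphi$. ∎

*Proof of Lemma 4.7.* Let $\theta$ be an approximate solution. At a literal state $\ell$, we have $X_\ell\le W$ with probability $\tau_1$, and $X_\ell\in[1/2,1/2+W]$ otherwise. By (6), the state carries $a_\ell=\min\{\theta(\ell,1),1/2\}$ at height $1/2$.

By Lemma B.1(b), $s_1$ carries $\gamma^3F(a)$ and $s_2$ carries $\gamma^3\min\{F(a),G(a)\}$. Hence
$$\bigl|c^\top\theta-\gamma^3(F(a)-G(a))_+\bigr|\le W.$$
If $F(a)>G(a)$, the literals with $a_\ell\ge F(a)$ meet every clause and contain no complementary pair. Then $\varphi$ is satisfiable. This proves part 1.

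For part 2, change the probability $\tau_1$ at each literal to $\tau_1-\lambda$ or $\tau_1+\lambda$, with $\lambda>0$ arbitrarily small. Apply (6) to the changed model. The fixed points of all models close enough to it have $a_\ell=1/2$ in the first case and $a_\ell\le W$ in the second.

Using $\tau_1-\lambda$ exactly on the true literals of a satisfying assignment gives $\psi\ge\gamma^3/2-2W$. Using $\tau_1+\lambda$ everywhere gives $\psi\le2W$. The difference exceeds $\gamma^4/8$, and Lemma 4.2(b) supplies regular product models with these targets. ∎

## B Proofs of Technical Lemmas

In either construction, call $\theta\in\Theta_m$ an *approximate solution* if $\|h^{Q^0}(\theta)\|_\infty\le\eta$. Then $m\mathbb P(X_s<\theta(s,i))$ is within $m\eta=1/(8|\mathcal S|)$ of $i-1/2$. Consequently,
$$\begin{aligned}m\mathbb P(X_s<z)<i-\tfrac12-m\eta&\ \Longrightarrow\ \theta(s,i)\ge z,\\ m\mathbb P(X_s\le z)>i-\tfrac12+m\eta&\ \Longrightarrow\ \theta(s,i)\le z.\end{aligned}\tag{6}$$

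Define the expected counts
$$\nu_s(y)=\sum_vP(v\mid s)\,\#\{j:\theta(v,j)<y\},\qquad\bar\nu_s(y)=\sum_vP(v\mid s)\,\#\{j:\theta(v,j)\le y+W\}.$$
If $s$ has reward $r$ in the sense of Section 4.4, its actual reward lies in $[r,r+(1-\gamma)W]$. So (6) gives
$$\begin{aligned}\nu_s(y)<i-\tfrac12-m\eta&\ \Longrightarrow\ \theta(s,i)\ge r+\gamma y,\\ \bar\nu_s(y)>i-\tfrac12+m\eta&\ \Longrightarrow\ \theta(s,i)\le r+\gamma y+W.\end{aligned}\tag{7}$$
Both (6) and (7) remain true for the modified models of Appendix A.3. In each case the tolerance $\eta$ may be replaced by any bound on the absolute mean scores under the model in question.

For $0\le a\le U\le1/2$, say that a state $v$ *carries $a$ at height $U$* if $a\le\theta(v,1)\le a+W$ and $\theta(v,i)\ge U$ for all $i\ge2$.

**Lemma B.1.** *Let $\theta$ be an approximate solution.*

*(a) The quantile vectors of $o,e_0,e_1,e_2$ exceed*
$$(0,\dots,0),\qquad(\tfrac12,\dots,\tfrac12),\qquad(0,\tfrac12,\dots,\tfrac12),\qquad(\tfrac14,\tfrac14,\tfrac12,\dots,\tfrac12),$$
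*respectively, by an amount in $[0,W]$ in each coordinate.*

*(b) Suppose the inputs of a gate carry $a_1,\dots,a_q$ at a common height $U$. A max gate carries $\gamma\max_ja_j$ at height $\gamma U$, and a min gate carries $\gamma\min_ja_j$ at height $\gamma U$.*

*Proof.* (a) For $y=\theta(o,m)-W$ we have $\bar\nu_o(y)\ge m-1/4$. By (7), $\theta(o,m)\le\gamma\theta(o,m)+(1-\gamma)W$, so $\theta(o,m)\le W$.

At each $e_k$, the variable $X_{e_k}$ therefore exceeds the drawn nominal reward by an amount in $[0,W]$. The nominal rewards have probabilities that are multiples of $1/m$, so (6) gives the stated vectors.

(b) Let $y$ be the maximum or the minimum of the $a_j$, as appropriate. For every entry of the gate's list, all quantiles after the first are at least $U\ge y$. In particular, $\nu(U)\le1$.

For a max gate, at most $q-1$ entries have first quantile below $y$, and all $q$ inputs have first quantile at most $y+W$. For a min gate, only the $q-1$ copies of $e_1$ can have first quantile below $y$. These copies and a minimizing input have first quantile at most $y+W$. In both cases
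$$\nu(y)\le\frac{q-1}{2q-1},\qquad\bar\nu(y)\ge\frac q{2q-1}.$$
Since $q\le|\mathcal S|$, both fractions differ from $1/2$ by more than $1/(4|\mathcal S|)>m\eta$. Apply (7) at $y$ for $i=1$, and at $U$ for $i\ge2$. ∎
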